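\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the order optimality and iteration complexity of doubly stochastic block gradient descent for general linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly stochastic block gradient descent (DSBGD) updates one random block of the unknown from one random block of the data. For linear inverse problems with noise level $\delta$, Xia and Zhou proved that it attains the optimal rate $\delta^{2\nu/(1+2\nu)}$ if the source index satisfies $\nu\le\frac12$, the forward operator obeys a range condition, and the stopping index is chosen \textit{a priori}. We remove all three restrictions by scaling the stepsize with the ratio of the noise level to the current residual. Stopped by the discrepancy principle, the method is then order optimal for every bounded linear operator and every $\nu>0$, with an error constant independent of the operator and of the number of blocks. With one parameter suitably chosen, the expected number of epochs is of order $\delta^{-2/(1+2\nu)}$ for $\nu<\frac12$, $\delta^{-1}|\ln\delta|$ for $\nu=\frac12$, and $\delta^{-4\nu/(1+2\nu)}$ for $\nu>\frac12$. We prove that no nonanticipating choice of stepsizes and stopping rule improves any of these orders in the worst case, the logarithm included. The upper bounds also cover randomized block coordinate descent.
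\end{abstract}

\section{Introduction}

This paper determines how accurately, and in how many steps, a doubly randomized gradient iteration can solve the linear ill-posed equation
\begin{equation}\label{eqn:lininv}
Ax=y^\dag .
\end{equation}
Here $A\ne0$ is a bounded linear operator between the real Hilbert spaces $X=X_1\times\cdots\times X_{n_x}$ and $Y=Y_1\times\cdots\times Y_{n_y}$. Its row blocks are denoted by $A_i:X\to Y_i$, and we put
\[
n=n_xn_y,\qquad L=\max_i\|A_i\|^2,\qquad B=A^*A.
\]
The available data are $y^\delta=y^\dag+\xi$ with $\|\xi\|\le\delta$, and $\delta>0$ is known.

When both $n_x$ and $n_y$ are large, a full gradient of the least squares functional is expensive. Stochastic gradient descent (SGD) saves work by sampling a block of the data, and randomized block coordinate descent (RBCD) by sampling a block of the unknown. Doubly stochastic block gradient descent (DSBGD) does both. Let $D^X_j$ and $D^Y_i$ be the orthogonal projectors onto the blocks $X_j$ and $Y_i$. Starting from $x_1^\delta=x_1$, the method computes
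\begin{equation}\label{eqn:DSBGD}
x_{k+1}^\delta=x_k^\delta-\eta_kD^X_{j_k}A^*D^Y_{i_k}r_k^\delta,\qquad r_k^\delta=Ax_k^\delta-y^\delta,
\end{equation}
where the pairs $(i_k,j_k)$ are independent and uniformly distributed. We call $n$ steps an epoch. The cases $n_x=1$ and $n_y=1$ are SGD and RBCD. The residual can be updated with a single column block of $A$, so it is natural to stop by the discrepancy principle
\begin{equation}\label{eqn:dp}
k(\delta)=\inf\{k\ge1:\|r_k^\delta\|\le\tau\delta\},\qquad\tau>1.
\end{equation}

For finite linear systems, iterations of the type \eqref{eqn:DSBGD} were studied in \cite{RHRL,DuSun}. Their regularization theory is due to Xia and Zhou \cite{XiaZhou}. The main result there, \cite[Theorem 2.3 and Corollary 2.1]{XiaZhou}, is the optimal rate $\delta^{2\nu/(1+2\nu)}$ under a source condition of index $\nu\le\frac12$, for stepsizes proportional to $k^{-\alpha}$, $0<\alpha<1$. It uses an \textit{a priori} stopping index depending on $\nu$, and it requires the range condition
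\begin{equation}\label{eqn:range}
D^X_jBD^X_j\preceq c_jB,\qquad j=1,\dots,n_x.
\end{equation}
This condition says that cutting an element of ${\rm range}(A^*)$ down to one block leaves it in ${\rm range}(A^*)$. It holds for certain tensor product operators. It typically fails when $A^*$ is smoothing and the blocks are adjacent subdomains, since the cut creates a jump.

The obstacle for general $A$ is that coordinate sampling puts errors into directions that $A$ hardly sees. These errors are largest in the first steps, when the residual is large, and later steps do not remove them. We therefore take small steps while the residual is large, and let them grow as it approaches the noise level. This gives Algorithm \ref{alg:DSBGD}. Its stepsize uses only the norm $\|r_k^\delta\|$, which \eqref{eqn:dp} needs anyway.

\medskip
\begin{algorithm}[H]
Choose $\tau>1$, $0<c_0<2(1-\tau^{-1})$, $\theta\in[0,1]$; put $k=1$, $x_1^\delta=x_1$, $r_1^\delta=Ax_1-y^\delta$\;
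\While{$\|r_k^\delta\|>\tau\delta$}{
$\omega_k=\tau\delta/\|r_k^\delta\|$ and $\eta_k=c_0L^{-1}\omega_k\max(\theta,\omega_k)$\;
sample $(i_k,j_k)$ and form $g_k=D^X_{j_k}A^*D^Y_{i_k}r_k^\delta$\;
$x_{k+1}^\delta=x_k^\delta-\eta_kg_k$, \ $r_{k+1}^\delta=r_k^\delta-\eta_kAg_k$, \ $k\leftarrow k+1$\;}
\caption{DSBGD with residual-scaled stepsizes.\label{alg:DSBGD}}
\end{algorithm}
\medskip

We prove that Algorithm \ref{alg:DSBGD} is a regularization method for every $A$ (Theorem \ref{thm:reg}), and that it attains the optimal rate for every $A$ and every $\nu>0$ (Theorem \ref{thm:rate} and Corollary \ref{cor:rate}). We bound its expected number of steps, and prove a matching lower bound for all nonanticipating stepsize and stopping rules (Theorem \ref{thm:lower}). With stepsizes fixed independently of $\delta$, some condition on $A$ is unavoidable. For such stepsizes, Theorem \ref{thm:fixed} recovers the rates of \cite{XiaZhou} under weaker hypotheses and extends them to the rule \eqref{eqn:dp}.

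Before \cite{XiaZhou}, strong convergence of block coordinate descent for ill-posed problems had been shown for tensor product operators, in \cite{RNH} for the cyclic order and in \cite{JinLiu} for the random order. For general operators, \cite{JinLiu} gives weak convergence to some solution and finite termination of \eqref{eqn:dp}. More is known for SGD, whose increments stay in ${\rm range}(A^*)$. Rates under \textit{a priori} stopping go back to \cite{JinLu}. Saturation is avoided in \cite{JZZ} by a small initial stepsize together with a structural condition on the matrix. The rule \eqref{eqn:dp} was studied in \cite{JahnJin}, and rates under \textit{a posteriori} stopping are recent. Jahn, Pillaud-Vivien and Schertzer \cite{JPS} treat constant stepsizes for a range of $\nu<\frac12$, under spectral decay and incoherence conditions. Q.~Jin \cite{QJin} treats a loping stochastic mirror descent method, with rates up to the one for $\nu=\frac12$. Neither work allows coordinate sampling. We know of no earlier rate in $\delta$ for DSBGD or RBCD with a general operator. Dividing a step by a power of the gradient norm is a familiar device in optimization, see e.g.\ \cite{Levy}. Our rule is related to it, but uses the residual and is calibrated by $\delta$.

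Section \ref{sec:main} states and discusses the results. Section \ref{sec:reg} contains the basic error estimate and the regularizing property. Section \ref{sec:rate} proves the rates and the lower bound. Two elementary lemmas are placed in Appendix \ref{app}. The letter $C$ denotes constants that depend only on $\tau$ and $c_0$; subscripts show any further dependence.

\section{Main results and discussions}\label{sec:main}

Let $x^\dag$ be the solution of \eqref{eqn:lininv} closest to $x_1$, so that $x^\dag-x_1\perp\mathcal N(A)$. Let $\F_k$ be the finite $\sigma$-algebra generated by the pairs $(i_\ell,j_\ell)$, $\ell<k$. We consider two kinds of stepsizes.

\begin{assumption}\label{ass:step}
We have $\tau>1$, $0<c_0<2(1-\tau^{-1})$ and $\eta_k=\mu_k/L$, where either
\begin{itemize}
\item[\rm(i)] $\mu_k=c_0\omega_k\max(\theta,\omega_k)$ for $k<k(\delta)$, with $\omega_k=\tau\delta/\|r_k^\delta\|$ and a number $\theta\in[0,1]$ that may depend on $\delta$; or
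\item[\rm(ii)] the $\mu_k\in(0,c_0]$ are deterministic and $\sum_k\mu_k=\infty$.
\end{itemize}
\end{assumption}

Case (i) is Algorithm \ref{alg:DSBGD}, and there too $\mu_k\le c_0$. The restriction on $c_0$ is the one used with the discrepancy principle in \cite[Proposition 2.7]{JinLiu} and \cite[Proposition 3.2]{XiaZhou}.

\begin{theorem}[Termination and regularizing property]\label{thm:reg}
Under Assumption \ref{ass:step}(i),
\[
\E[k(\delta)]\le1+CnL\|x^\dag-x_1\|^2\delta^{-2}\qquad\mbox{and}\qquad\lim_{\delta\to0^+}\E[\|x^\delta_{k(\delta)}-x^\dag\|^2]=0 .
\]
If $\theta=0$, then moreover
\begin{equation}\label{eqn:oracle}
\E[\|x^\delta_{k(\delta)}-x^\dag\|^2]\le C\inf_{T>0}\big(\|\exp(-TB)(x^\dag-x_1)\|^2+\delta^2T\big).
\end{equation}
\end{theorem}

The right side of \eqref{eqn:oracle} is the classical error bound for asymptotic regularization \cite{EHN} at its best stopping time. Every rate that follows from that bound, for instance under a logarithmic source condition, thus holds for DSBGD. The termination bound may be compared with \cite[Theorem 2.2]{XiaZhou}, which gives $O(\delta^{-2/(1-\alpha)}|\ln\delta|)$ steps with probability tending to one.

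\begin{remark}\label{rem:counter}
Convergence to $x^\dag$ can fail if the stepsizes do not depend on $\delta$. Take $A=(1\ \ 1)$, $n_x=2$, $n_y=1$, $x_1=0$ and $y^\dag=2$, so that $x^\dag=(1,1)$. The difference of the two coordinates of $x_k^\delta$ is a martingale, and its modulus at $k=2$ is $\eta_1|y^\delta|$. Hence $\E[\|x_k^\delta-x^\dag\|^2]\ge\frac12\eta_1^2|y^\delta|^2$ for all $k\ge2$. In particular, the identification of the limit in \cite[Theorems 2.1 and 3.1]{XiaZhou} needs a further hypothesis, such as injectivity. Remark \ref{rem:inj} shows that injectivity is not enough for a rate.
\end{remark}

For the rates we use the standard smoothness hypothesis.

\begin{assumption}[Source condition]\label{ass:source}
For some $\nu,\rho>0$, we have $x^\dag-x_1=B^\nu w$ with $\|w\|\le\rho$.
\end{assumption}

With $\nu$, $\rho$ and $\delta$ we associate the quantities
\begin{equation}\label{eqn:scales}
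T_\delta=\Big(\frac\rho\delta\Big)^{\frac2{1+2\nu}},\qquad
\varepsilon_\delta=\rho^{\frac1{1+2\nu}}\delta^{\frac{2\nu}{1+2\nu}},\qquad
G_\delta=\begin{cases}1,&\nu<\frac12,\\ \ln(e+\|A\|^2T_\delta),&\nu=\frac12,\\ (1+\|A\|^2T_\delta)^{2\nu-1},&\nu>\frac12.\end{cases}
\end{equation}
Thus $\varepsilon_\delta^2=\delta^2T_\delta=\rho^2T_\delta^{-2\nu}$ and $G_\delta\ge1$. The number $\varepsilon_\delta$ is the optimal order of accuracy under Assumption \ref{ass:source}; see \cite[Section 3.2]{EHN}. The following is our main theorem.

\begin{theorem}[Convergence rates for general operators]\label{thm:rate}
Let Assumptions \ref{ass:step}(i) and \ref{ass:source} hold, with any $\nu>0$. Then for all $\delta>0$,
\[
\E[\|x^\delta_{k(\delta)}-x^\dag\|^2]\le C_\nu\big(1+\theta G_\delta^{1/2}\big)\varepsilon_\delta^2 .
\]
If $\theta>0$, then also $\E[k(\delta)]\le1+C_\nu\,\theta^{-1}nL\,T_\delta G_\delta^{1/2}$.
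\end{theorem}

Three choices of $\theta$ give the following consequence.

\begin{corollary}\label{cor:rate}
Under Assumptions \ref{ass:step}(i) and \ref{ass:source}, the order optimal bound
\[
\E[\|x^\delta_{k(\delta)}-x^\dag\|^2]^{\frac12}\le C_\nu\,\rho^{\frac1{1+2\nu}}\delta^{\frac{2\nu}{1+2\nu}}
\]
holds in each of the following cases.
\begin{itemize}
\item[\rm(a)] $\theta=0$ and $\nu>0$ is arbitrary.
\item[\rm(b)] $\theta=1$ and $\nu<\frac12$. Here $\E[k(\delta)]\le1+C_\nu nLT_\delta$.
\item[\rm(c)] $\theta=G_\delta^{-1/2}$ and $\nu>0$ is arbitrary. Here $\E[k(\delta)]\le1+C_\nu nLT_\delta G_\delta$.
\end{itemize}
\end{corollary}

\begin{remark}
The choices (a) and (b) use neither $\nu$ nor $\rho$. As $\delta\to0^+$, the product $T_\delta G_\delta$ has the order
\[
\delta^{-\frac2{1+2\nu}}\quad(\nu<\tfrac12),\qquad\delta^{-1}|\ln\delta|\quad(\nu=\tfrac12),\qquad\delta^{-\frac{4\nu}{1+2\nu}}\quad(\nu>\tfrac12).
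\]
The first is the order of the Landweber stopping index. For $\nu\le\frac12$, the count is of smaller order than the $\delta^{-2/((1+2\nu)(1-\alpha))}$ steps of \cite[Corollary 2.1]{XiaZhou}, for every $\alpha\in(0,1)$. The mean squared error bound of \cite{XiaZhou} also carries the factor $n\sum_jc_j$, whereas $C_\nu$ depends on neither $A$ nor $n$.
\end{remark}

Next we show that the count in (c) is the best possible. By an \emph{admissible run} we mean the iteration \eqref{eqn:DSBGD} with real $\F_k$-measurable stepsizes $\eta_k$, of any size and sign, together with an almost surely finite stopping time $\kappa$ such that
\[
\E\Big[\sum_{k<\kappa}\|x^\delta_{k+1}-x_k^\delta\|^2\Big]<\infty .
\]
The run may be designed with full knowledge of $A$ and $x^\dag$. The summability is automatic if $\kappa$ is bounded. It is also automatic if $y^\delta=y^\dag$ and $0\le\eta_kL\le c_0<2$, by \eqref{eqn:moments} and Lemma \ref{lem:onestep} below.

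\begin{theorem}[Lower bound on the number of steps]\label{thm:lower}
For all $n_x,n_y\ge2$ there is an operator $A$ with the following property. Given $\nu,C_0>0$, there are $c,S_0>0$, depending only on $\nu$ and $C_0$, such that whenever $\|A\|^2T_\delta\ge S_0$, there is an $x^\dag$ satisfying Assumption \ref{ass:source} for which every admissible run on the data $y^\delta=y^\dag$ obeys
\[
\E[\|x_\kappa^\delta-x^\dag\|^2]\le C_0^2\varepsilon_\delta^2\quad\Longrightarrow\quad\E[\kappa]\ge c\,nL\,T_\delta G_\delta .
\]
If only stepsizes in $[0,2/L]$ are allowed, then $A$ can be chosen injective.
\end{theorem}

\begin{remark}
The two bounds match in $\delta$, $\rho$ and $n$. Letting $\nu\to\infty$ shows that the exponent in the bound $O(\delta^{-2})$ of Theorem \ref{thm:reg} cannot be lowered by a rule that is order optimal for all $\nu$. Theorem \ref{thm:lower} is a worst-case statement about the iteration \eqref{eqn:DSBGD}. It makes no claim about other algorithms, about stepsizes that depend on the current pair $(i_k,j_k)$, or about the cases $n_x=1$ and $n_y=1$.
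\end{remark}

Finally we return to prescribed stepsizes. Let $P_\lambda$ be the spectral projector of $B$ for the interval $[0,\lambda]$.

\begin{assumption}\label{ass:A}
There are $\gamma\in(0,\frac12]$ and $C_A$ such that $\sum_{j}\|P_\lambda D^X_jA^*\|^2\le C_A\lambda^{2\gamma}$ for all $\lambda>0$.
\end{assumption}

Since $\|P_\lambda D_j^XA^*\|^2=\|P_\lambda D^X_jBD^X_jP_\lambda\|$, condition \eqref{eqn:range} implies Assumption \ref{ass:A} with $\gamma=\frac12$ and $C_A=\sum_jc_j$.

\begin{theorem}[Convergence rates for prescribed stepsizes]\label{thm:fixed}
Let Assumptions \ref{ass:step}(ii), \ref{ass:source} and \ref{ass:A} hold. Put $R^2=C_A\|x^\dag-x_1\|^2/L$ and $\psi(T)=\rho^2T^{-2\nu}+R^2T^{-2\gamma}+\delta^2T$. Then $k(\delta)<\infty$ almost surely, and
\begin{equation}\label{eqn:fixed-dp}
\E[\|x^\delta_{k(\delta)}-x^\dag\|^2]\le C_{\nu,\gamma}\inf_{T>0}\psi(T),
\end{equation}
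which is $O(\delta^{4\nu/(1+2\nu)})$ if $\nu\le\gamma$. For every $c_0\in(0,2)$, the unstopped iterates satisfy
\begin{equation}\label{eqn:fixed-k}
\E[\|x_k^\delta-x^\dag\|^2]\le C_{\nu,\gamma}\,\psi(s_k),\qquad s_k=\frac1n\sum_{\ell<k}\eta_\ell,\quad k\ge2 .
\end{equation}
\end{theorem}

For $\gamma=\frac12$ and $\mu_k=c_0k^{-\alpha}$, the bound \eqref{eqn:fixed-k} gives the rate of \cite[Theorem 2.3]{XiaZhou}. It does so without the restriction $c_0\le\alpha/2$, and it includes constant stepsizes.

\section{Regularizing property}\label{sec:reg}

In this section we write $k_*=k(\delta)$ and set $\eta_k=\mu_k=0$ for $k\ge k_*$. We abbreviate
\begin{align*}
&e_k=x_k^\delta-x^\dag,\qquad r_k=r_k^\delta=Ae_k-\xi,\qquad\E_k=\E[\,\cdot\,|\F_k],\qquad a=2-c_0,\qquad\bar c=a-2/\tau>0,\\
&h_k=\eta_k/n,\qquad t_k=\sum_{\ell<k}h_\ell,\qquad g_k=D^X_{j_k}A^*D^Y_{i_k}r_k,\qquad\zeta_k=h_kA^*r_k-\eta_kg_k .
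\end{align*}
Since $\|B\|\le n_yL$, we have $h_k\|B\|\le c_0$. For an $\F_k$-measurable $d=(d^{(i)})_i\in Y$, averaging over the $n$ index pairs gives
\begin{equation}\label{eqn:moments}
\E_k[D^X_{j_k}A^*D^Y_{i_k}d]=\frac1nA^*d,\qquad
\E_k[\|D^X_{j_k}A^*D^Y_{i_k}d\|^2]=\frac1n\sum_i\|A_i^*d^{(i)}\|^2\le\frac Ln\|d\|^2 .
\end{equation}
As $\eta_k$ is $\F_k$-measurable, it follows that
\begin{equation}\label{eqn:rec}
e_{k+1}=e_k-h_kA^*r_k+\zeta_k,\qquad\E_k[\zeta_k]=0,\qquad\E_k[\|\zeta_k\|^2]\le\eta_k^2\,\E_k[\|g_k\|^2]\le\mu_kh_k\|r_k\|^2 .
\end{equation}

\subsection{Properties under the discrepancy principle}

The first lemma is the one-step computation behind \cite[Propositions 3.1 and 3.2]{XiaZhou}; see also \cite{JinLiu}.

\begin{lemma}\label{lem:onestep}
Let $v\in X$ and $\eta\in[0,c_0/L]$ be $\F_k$-measurable, and put $h=\eta/n$ and $d=Av-\xi$. Then
\[
\|v-hA^*d\|^2\le\E_k[\|v-\eta D^X_{j_k}A^*D^Y_{i_k}d\|^2]\le\|v\|^2-h\big(a\|d\|^2-2\|\xi\|\|d\|\big).
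\]
\end{lemma}
\begin{proof}
The first inequality is Jensen's. By \eqref{eqn:moments}, the middle term is at most $\|v\|^2-2h\langle d+\xi,d\rangle+c_0h\|d\|^2$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let Assumption \ref{ass:step}(i) or (ii) hold. Let $\kappa\le\kappa'$ be stopping times with $\kappa<\infty$ almost surely, and let $\Gamma\in\F_\kappa$. With the convention $e_\infty=0$,
\begin{equation}\label{eqn:mono}
\E\Big[\one_\Gamma\Big(\|e_{\kappa'}\|^2+\bar c\sum_{\kappa\le k<\kappa'}h_k\|r_k\|^2\Big)\Big]\le\E[\one_\Gamma\|e_\kappa\|^2].
\end{equation}
Moreover $k_*<\infty$ almost surely, and in case (i) we have $\E[k_*]\le1+CnL\|e_1\|^2\delta^{-2}$.
\end{lemma}
\begin{proof}
For $k<k_*$ we have $\|\xi\|\le\|r_k\|/\tau$, and otherwise $h_k=0$. Lemma \ref{lem:onestep} with $v=e_k$ therefore gives $\E_k[\|e_{k+1}\|^2]+\bar ch_k\|r_k\|^2\le\|e_k\|^2$, and Lemma \ref{lem:stop} yields \eqref{eqn:mono}. In particular,
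\begin{equation}\label{eqn:energy}
\bar c\,\E\Big[\sum_{k<k_*}h_k\|r_k\|^2\Big]\le\|e_1\|^2 .
\end{equation}
In case (i), each summand is at least $c_0\tau^2\delta^2/(nL)$, which gives the bound on $\E[k_*]$. In case (ii), the $k$th summand is at least $\mu_k\tau^2\delta^2/(nL)$, so the sum is infinite on $\{k_*=\infty\}$.
\end{proof}

We measure the progress of the iteration by the time $t_k$. For $T>0$ let
\[
\kappa(T)=\min\big(k_*,\ \inf\{k\ge1:t_{k+1}>T\}\big).
\]
This is a stopping time because $t_{k+1}$ is $\F_k$-measurable. It is nondecreasing in $T$, and
\begin{equation}\label{eqn:clock}
t_{\kappa(T)}\le T,\qquad\mbox{and}\qquad t_{\kappa(T)+1}>T\ \mbox{ on }\ \{\kappa(T)<k_*\}.
\end{equation}

\subsection{Convergence for noisy data}

Under Assumption \ref{ass:step}(i) the stepsizes are random. The mean iterate is then no longer a Landweber iterate, and the usual bias--variance decomposition is not available. We instead compare $e_k$ with the Landweber error driven by the same random stepsizes. Define the deterministic quantities
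\[
z(t)=\exp(-atB/2)e_1,\qquad U(T)=\int_0^T\|Az(t)\|\,{\rm d}t,\qquad\Psi(T)=\|z(T)\|^2+\delta^2T+\theta\delta U(T).
\]

\begin{prop}[Basic estimate]\label{prop:basic}
Under Assumption \ref{ass:step}(i), for every $T>0$,
\[
\E[\|e_{k_*}\|^2]\le C\Psi(T)\qquad\mbox{and}\qquad\E\Big[\sum_{k<k_*}h_k\|r_k\|\Big]\le2U(T)+C\delta^{-1}\Psi(T).
\]
\end{prop}
\begin{proof}
Put $\kappa=\kappa(T)$ and
\[
u_k=\prod_{\ell<k}(I-h_\ell B)e_1,\qquad v_k=e_k-u_k,\qquad d_k=Av_k-\xi .
\]
These are $\F_k$-measurable, $v_1=0$, and $r_k=Au_k+d_k$.

\emph{Step 1: pathwise bounds for $u_k$.} For $\lambda\in[0,\|B\|]$ we have $h_\ell\lambda\le c_0$, and so $(1-h_\ell\lambda)^2\le1-ah_\ell\lambda\le\exp(-ah_\ell\lambda)$. Also $ah_k\lambda\le ac_0\le1$. Hence, for $0\le t\le t_{k+1}$,
\[
\prod_{\ell<k}(1-h_\ell\lambda)^2\le\exp(-at_k\lambda)\le\exp(1-at\lambda).
\]
The spectral theorem now gives, along every path,
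\begin{equation}\label{eqn:u}
\|u_k\|\le2\|z(t)\|\quad\mbox{and}\quad\|Au_k\|\le2\|Az(t)\|\qquad\mbox{for }0\le t\le t_{k+1},
\end{equation}
and also
\begin{equation}\label{eqn:u-low}
\|P_{1/T}u_k\|\le\|P_{1/T}e_1\|\le\exp(a/2)\|z(T)\|\le3\|z(T)\| .
\end{equation}
Integrate the second bound of \eqref{eqn:u} over $[t_k,t_{k+1}]$ and sum over $k<\kappa$. By \eqref{eqn:clock},
\begin{equation}\label{eqn:u-sum}
\sum_{k<\kappa}h_k\|Au_k\|\le2U(T).
\end{equation}

\emph{Step 2: the remainder $v_k$.} By \eqref{eqn:rec}, $v_{k+1}=v_k-h_kA^*d_k+\zeta_k$. Lemma \ref{lem:onestep} and \eqref{eqn:rec} give
\[
\E_k[\|v_{k+1}\|^2]\le\|v_k\|^2-h_k\big(a\|d_k\|^2-2\delta\|d_k\|\big)+\mu_kh_k\|r_k\|^2 .
\]
For $k<k_*$, the stepsize rule and $\theta\le1$ yield
\[
\mu_k\|r_k\|^2=c_0\max\big(\tau\theta\delta\|r_k\|,\tau^2\delta^2\big)\le c_0\tau^2\delta^2+c_0\tau\theta\delta\|Au_k\|+c_0\tau\delta\|d_k\| .
\]
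Since $-as^2+(3+c_0\tau)\delta s\le C\delta^2$ for all real $s$, we obtain, for every $k$,
\[
\E_k[\|v_{k+1}\|^2]+\delta h_k\|d_k\|\le\|v_k\|^2+Ch_k\big(\delta^2+\theta\delta\|Au_k\|\big).
\]
Lemma \ref{lem:stop}, \eqref{eqn:clock} and \eqref{eqn:u-sum} then show that
\begin{equation}\label{eqn:v}
\E[\|v_\kappa\|^2]+\delta\,\E\Big[\sum_{k<\kappa}h_k\|d_k\|\Big]\le C\Psi(T).
\end{equation}

\emph{Step 3: from $\kappa$ to $k_*$.} We use a spectral splitting on the paths that have stopped, and monotonicity on the others. This division is used for SGD in \cite{JPS}, and a transfer by monotonicity also appears in \cite{QJin}.

On $\{\kappa=k_*\}$ we have $\|(I-P_{1/T})e_{k_*}\|\le T^{1/2}\|Ae_{k_*}\|\le(\tau+1)\delta T^{1/2}$. Together with \eqref{eqn:u-low}, this gives
\[
\|e_{k_*}\|\le3\|z(T)\|+\|v_\kappa\|+(\tau+1)\delta T^{1/2}.
\]
Thus $\E[\one_{\{\kappa=k_*\}}\|e_{k_*}\|^2]\le C\Psi(T)$ by \eqref{eqn:v}. On $\Gamma=\{\kappa<k_*\}\in\F_\kappa$, the bounds \eqref{eqn:clock} and \eqref{eqn:u} give $\|e_\kappa\|\le2\|z(T)\|+\|v_\kappa\|$. Since $\|r_k\|>\tau\delta$ for $k<k_*$, Lemma \ref{lem:mono} and \eqref{eqn:v} imply
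\begin{equation}\label{eqn:tail}
\E[\one_\Gamma\|e_{k_*}\|^2]+\bar c\tau\delta\,\E\Big[\sum_{\kappa\le k<k_*}h_k\|r_k\|\Big]\le\E[\one_\Gamma\|e_\kappa\|^2]\le C\Psi(T).
\end{equation}
This proves the first assertion. For the second, use \eqref{eqn:tail} for the indices $k\ge\kappa$. For $k<\kappa$, use $\|r_k\|\le\|Au_k\|+\|d_k\|$ with \eqref{eqn:u-sum} and \eqref{eqn:v}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
The bound on $\E[k(\delta)]$ is contained in Lemma \ref{lem:mono}. Since $\int_0^\infty\|Az(t)\|^2{\rm d}t\le\|e_1\|^2/a$, we have $U(T)\le(T/a)^{1/2}\|e_1\|$. Therefore
\[
\Psi(1/\delta)\le\|z(1/\delta)\|^2+\delta+(\delta/a)^{1/2}\|e_1\| .
\]
As $e_1\perp\mathcal N(A)$, dominated convergence gives $z(t)\to0$ for $t\to\infty$. Convergence now follows from Proposition \ref{prop:basic}. For $\theta=0$, the proposition with $2T/a$ in place of $T$ gives \eqref{eqn:oracle}.
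\end{proof}

\section{Convergence rates}\label{sec:rate}

\subsection{Upper bounds for general operators}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Lemma \ref{lem:z}, $U(T_\delta)\le C_\nu\delta T_\delta G_\delta^{1/2}$ and $\Psi(T_\delta)\le C_\nu(1+\theta G_\delta^{1/2})\delta^2T_\delta$. The error bound is thus the first estimate of Proposition \ref{prop:basic} at $T=T_\delta$. For $k<k_*$, the stepsize rule gives $h_k\|r_k\|\ge c_0\tau\theta\delta/(nL)$. The second estimate of the proposition, with $\theta\le1\le G_\delta$, yields
\[
\frac{c_0\tau\theta\delta}{nL}\,\E[k_*-1]\le\E\Big[\sum_{k<k_*}h_k\|r_k\|\Big]\le C_\nu\delta T_\delta G_\delta^{1/2}.\qedhere
\]
\end{proof}

\subsection{Optimality of the number of steps}

We first construct the operator. Index the sequences in $\ell^2$ by $m\ge0$, and let $b_m$ be the unit vectors. Take $X_j=H:=\ell^2\times\ell^2$ and $Y_i=\ell^2$. Define $J:X\to H$ and $K_\pm:H\to\ell^2$ by
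\[
J(f_1,\dots,f_{n_x})=n_x^{-1/2}\sum_jf_j,\qquad K_\pm(p,q)=\big((1-4^{-m})^{1/2}p_m\pm2^{-m}q_m\big)_{m\ge0}.
\]
Then $JJ^*=I$ and $K_\pm K_\pm^*=I$. The operator $\frac12(K_+^*K_++K_-^*K_-)$ multiplies $p_m$ by $1-4^{-m}$ and $q_m$ by $4^{-m}$. Let $A_i=K_iJ$, where $K_i=K_+$ for $\lfloor n_y/2\rfloor$ indices, $K_i=K_-$ for as many others, and $K_i=0$ for the remaining index if $n_y$ is odd. Then $L=1$ and $\|A\|^2=2\lfloor n_y/2\rfloor$. The orthonormal vectors $\varphi_m=J^*(0,b_m)$ satisfy
\[
B\varphi_m=\lambda_m\varphi_m,\qquad\lambda_m=4^{-m}\|A\|^2 .
\]

In this subsection $\xi=0$, and $e_k,r_k,g_k,h_k,\zeta_k$ refer to an arbitrary admissible run. Let $r_{k,i}=A_ie_k$, and let $\Pi$ be the orthogonal projector $I-J^*J$. For $f\in H$ we have $\|D_j^XJ^*f\|^2=\|f\|^2/n_x$ and $JD_j^XJ^*f=f/n_x$. Also $\|K_i^*r_{k,i}\|=\|r_{k,i}\|$ for every $i$. Consequently,
\begin{equation}\label{eqn:g}
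\|g_k\|^2=\frac{\|r_{k,i_k}\|^2}{n_x},\qquad\|\Pi g_k\|^2=\Big(1-\frac1{n_x}\Big)\|g_k\|^2,\qquad\E_k[\Pi g_k]=\frac1n\Pi A^*r_k=0 .
\end{equation}
So every step leaves a fixed share of its squared length in the null space. The next lemma weighs this against the total movement that the iteration needs.

\begin{lemma}\label{lem:lower}
Let $\mathcal E>0$ and $e_1=\sum_{m\in M}\alpha_m\varphi_m$, where $M$ is finite and all $\alpha_m\ge12\mathcal E$. Then every admissible run with $\E[\|e_\kappa\|^2]\le\mathcal E^2$ satisfies
\[
\E[\kappa]\ge2^{-11}\,n\,\mathcal E^{-2}\Big(\sum_{m\in M}\alpha_m\lambda_m^{-1/2}\Big)^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\E[\kappa]<\infty$. Put
\[
V=\E\Big[\sum_{k<\kappa}\eta_k^2\|g_k\|^2\Big]=n\,\E\Big[\sum_{k<\kappa}h_k^2\|r_k\|^2\Big],\qquad\Lambda=\E\Big[\sum_{k<\kappa}|h_k|\|r_k\|\Big].
\]
The equality follows from \eqref{eqn:g}, and $V<\infty$ by admissibility. By \eqref{eqn:g} again, $\Pi e_{\min(k,\kappa)}$ is an $L^2$-bounded martingale starting at zero, and $\E[\|\Pi e_\kappa\|^2]=(1-n_x^{-1})V$. Hence $V\le2\mathcal E^2$, and the Cauchy--Schwarz inequality gives
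\begin{equation}\label{eqn:tradeoff}
\Lambda^2\le\E[\kappa]\,V/n\le2\mathcal E^2\,\E[\kappa]/n .
\end{equation}

It remains to bound $\Lambda$ from below. The martingale $W_k=\sum_{\ell<\min(k,\kappa)}\zeta_\ell$ satisfies $\E[\|W_k\|^2]\le V\le2\mathcal E^2$. By Doob's maximal inequality and Markov's inequality, the event
\[
\Omega_0=\Big\{\sup_k\|W_k\|\le3\mathcal E,\ \|e_\kappa\|\le6\mathcal E\Big\}
\]
has probability at least $1-\frac29-\frac1{36}>\frac12$. Fix a path in $\Omega_0$. Put $\sigma_k=\sum_{\ell<k}|h_\ell|$, and define $\phi(t)=\|r_k\|$ for $\sigma_k\le t<\sigma_{k+1}$, $k<\kappa$.

Fix $m\in M$. The coefficients $\beta_k=\langle e_k,\varphi_m\rangle$ obey
\[
\beta_k=\alpha_m-\lambda_m\sum_{\ell<k}h_\ell\beta_\ell+\langle W_k,\varphi_m\rangle,\qquad k\le\kappa .
\]
Since $|\beta_\kappa|\le\alpha_m/2$, there is a first index $k_m\le\kappa$ with $|\beta_{k_m}-\alpha_m|\ge\alpha_m/2$. For $k<k_m$ we have $\alpha_m/2<\beta_k<3\alpha_m/2$. Therefore
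\[
\tfrac12\alpha_m\le\tfrac32\alpha_m\lambda_m\sigma_{k_m}+\tfrac14\alpha_m,
\]
that is, $\sigma_{k_m}\ge1/(6\lambda_m)$. Moreover $\|r_k\|\ge\lambda_m^{1/2}\beta_k$. It follows that $\phi\ge\frac12\lambda_m^{1/2}\alpha_m$ on $[0,1/(6\lambda_m))$.

The intervals $[1/(24\lambda_m),1/(6\lambda_m))$ are pairwise disjoint and have length $1/(8\lambda_m)$. Hence, on $\Omega_0$,
\[
\sum_{k<\kappa}|h_k|\|r_k\|=\int_0^{\sigma_\kappa}\phi(t)\,{\rm d}t\ge\frac1{16}\sum_{m\in M}\alpha_m\lambda_m^{-1/2}.
\]
Thus $\Lambda\ge\frac1{32}\sum_{m\in M}\alpha_m\lambda_m^{-1/2}$, and \eqref{eqn:tradeoff} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Arbitrary stepsizes.} Let $S=\|A\|^2T_\delta$, $\mathcal E=C_0\varepsilon_\delta=C_0\rho T_\delta^{-\nu}$ and $\alpha_m=\rho\lambda_m^\nu|M|^{-1/2}$. Then $x^\dag=x_1-e_1$ satisfies Assumption \ref{ass:source}. The hypothesis of Lemma \ref{lem:lower} becomes
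\begin{equation}\label{eqn:M}
(4^{-m}S)^\nu\ge12C_0|M|^{1/2}\qquad\mbox{for all }m\in M,
\end{equation}
and its conclusion becomes
\[
\E[\kappa]\ge2^{-11}C_0^{-2}\,nT_\delta\,\Sigma^2,\qquad\Sigma=|M|^{-1/2}\sum_{m\in M}(4^{-m}S)^{\nu-\frac12}.
\]
Put $S_1=(12C_0)^{1/\nu}$ and let $S\ge\max(1,S_1)$. We choose $M$ as follows.
\begin{itemize}
\item If $\nu<\frac12$, let $M$ consist of the single $m$ with $S_1\le4^{-m}S<4S_1$. Then $\Sigma^2\ge(4S_1)^{2\nu-1}$.
\item If $\nu>\frac12$, let $M=\{0\}$. Then $\Sigma^2=S^{2\nu-1}$.
\item If $\nu=\frac12$, let $M=\{m\ge0:4^m\le S^{1/2}\}$. Then $\Sigma^2=|M|=1+\lfloor\frac12\log_4S\rfloor$. Condition \eqref{eqn:M} holds once $S^{1/4}\ge12C_0|M|^{1/2}$, which is true for large $S$.
\end{itemize}
In each case, for $S\ge S_0(\nu,C_0)$, condition \eqref{eqn:M} holds and $\Sigma^2\ge c(\nu,C_0)G_\delta$. Since $L=1$, this proves the first assertion.

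\emph{An injective operator.} Let now $0\le\eta_k\le2$, and let $e_1$ be the element just constructed, with $2C_0$ in place of $C_0$. We need a fourth moment bound for the operator $A$. We have $Je_{k+1}=Je_k-(\eta_k/n_x)K_{i_k}^*r_{k,i_k}$ and $\eta_k/n_x\le1$. Expanding the square and using \eqref{eqn:g},
\[
\|Je_{k+1}\|^2\le\|Je_k\|^2-\eta_k\|g_k\|^2 .
\]
So along every path, $\|Je_k\|\le\|e_1\|$ and $\sum_k\eta_k^2\|g_k\|^2\le2\|e_1\|^2$. Burkholder's inequality \cite{Burkholder} states that a Hilbert space valued martingale $Z_k$ with $Z_1=0$ satisfies $\E[\|Z_N\|^4]\le81\,\E[(\sum_{k<N}\|Z_{k+1}-Z_k\|^2)^2]$. Applied to $\Pi e_k$, it gives an absolute constant $C'$ with
\begin{equation}\label{eqn:fourth}
\E[\|e_N\|^4]\le C'\|e_1\|^4\qquad\mbox{for all }N .
\end{equation}

Let $Q$ be the orthogonal projector onto $\mathcal N(A)$. On $\tilde X=\bigoplus_{l\ge2}X$, with blocks $\tilde X_j=\bigoplus_{l\ge2}X_j$, define
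\[
\tilde A_i\big((x^{(l)})_{l\ge2}\big)=\big(A_ix^{(l)},\ l^{-1}Qx^{(l)}\big)_{l\ge2}\in\bigoplus_{l\ge2}(Y_i\times X).
\]
The operator $\tilde A$ is injective. On the $l$th summand, $\tilde A_i^*\tilde A_i=A_i^*A_i+l^{-2}Q$, and $A_iQ=0$. Hence $\tilde A$ also has $L=1$, and $\|\tilde A\|=\|A\|$. Place $e_1$ in the $l$th summand. It satisfies the same source condition there, because $Q\varphi_m=0$.

The errors $\tilde e_k$ of any run for $\tilde A$ stay in this summand. Let $e_k$ be the errors for $A$ with the same stepsizes, regarded as functions of the sampled indices. The one-step error maps of the two iterations have norm at most $3$, and they differ by at most $2l^{-2}$. Therefore
\begin{equation}\label{eqn:perturb}
\|\tilde e_k-e_k\|\le2N3^Nl^{-2}\|e_1\|\qquad\mbox{for }k\le N .
\end{equation}
Suppose that $\E[\|\tilde e_\kappa\|^2]\le C_0^2\varepsilon_\delta^2$. We may assume $\E[\kappa]\le\bar k:=nT_\delta G_\delta$, since otherwise the claim holds with $c=1$. Then $\Prob(\kappa>N)\le\bar k/N$. By \eqref{eqn:fourth}, \eqref{eqn:perturb} and the Cauchy--Schwarz inequality,
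\[
\E[\|e_{\min(\kappa,N)}\|^2]^{1/2}\le C_0\varepsilon_\delta+2N3^Nl^{-2}\|e_1\|+(C'\bar k/N)^{1/4}\|e_1\| .
\]
Choose first $N$ and then $l$ so that the right side is at most $2C_0\varepsilon_\delta$. This choice does not depend on the run. The first assertion, applied to the bounded stopping time $\min(\kappa,N)$, gives the required lower bound on $\E[\kappa]$.
\end{proof}

\begin{remark}\label{rem:inj}
Fix deterministic stepsizes in $(0,2]$ and take $e_1=\rho\lambda_0^\nu\varphi_0$. By \eqref{eqn:g}, $\E[\|e_k\|^2]\ge\eta_1^2\|Ae_1\|^2/(2n)$ for all $k\ge2$. Letting $l\to\infty$ in \eqref{eqn:perturb} gives the same lower bound for the worst-case error of $\tilde A$ over the source set. So for prescribed stepsizes, no bound of the type \eqref{eqn:fixed-k} holds for all injective operators, even with exact data.
\end{remark}

\subsection{Prescribed stepsizes}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
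We return to the conventions of Section \ref{sec:reg}, and we also allow $\delta=0$. In that case $k_*$ may be infinite, but \eqref{eqn:mono} and \eqref{eqn:energy} remain valid, and $\kappa(T)$ is finite since $\sum_k\mu_k=\infty$. By \eqref{eqn:mono}, the function $F(T)=\E[\|e_{\kappa(T)}\|^2]$ is nonincreasing and at most $\|e_1\|^2$. We claim that
\begin{equation}\label{eqn:F}
F(T)\le C_{\nu,\gamma}\psi(T)\qquad\mbox{for all }T>0 .
\end{equation}

Fix $\lambda>0$. We have $\langle AP_\lambda e_k,r_k\rangle\ge\|AP_\lambda e_k\|^2-\delta\|AP_\lambda e_k\|\ge-\delta^2/4$. Assumption \ref{ass:A} gives $\E_k[\|P_\lambda g_k\|^2]\le n^{-1}C_A\lambda^{2\gamma}\|r_k\|^2$. Hence
\[
\E_k[\|P_\lambda e_{k+1}\|^2]\le\|P_\lambda e_k\|^2+\tfrac12h_k\delta^2+c_0L^{-1}C_A\lambda^{2\gamma}h_k\|r_k\|^2 .
\]
By Lemma \ref{lem:stop}, \eqref{eqn:energy} and \eqref{eqn:clock}, for $t\le2T$,
\begin{equation}\label{eqn:low}
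\E[\|P_\lambda e_{\kappa(t)}\|^2]\le\rho^2\lambda^{2\nu}+\delta^2T+CR^2\lambda^{2\gamma}.
\end{equation}
For $k<k_*$, we have $\kappa(t)=k$ exactly when $t_k\le t<t_{k+1}$, and $\|Ae_k\|\le2\|r_k\|$. At $k=k_*$ we have $\|Ae_k\|\le(\tau+1)\delta$. Thus \eqref{eqn:mono} gives
\begin{equation}\label{eqn:high}
\int_T^{2T}\E[\|Ae_{\kappa(t)}\|^2]\,{\rm d}t\le(\tau+1)^2\delta^2T+4\,\E\Big[\sum_{k\ge\kappa(T)}h_k\|r_k\|^2\Big]\le(\tau+1)^2\delta^2T+\frac4{\bar c}F(T).
\end{equation}
Now average the inequality $F(2T)\le F(t)\le\E[\|P_\lambda e_{\kappa(t)}\|^2]+\lambda^{-1}\E[\|Ae_{\kappa(t)}\|^2]$ over $t\in[T,2T]$. By \eqref{eqn:low} and \eqref{eqn:high},
\[
F(2T)\le\rho^2\lambda^{2\nu}+CR^2\lambda^{2\gamma}+\delta^2T+\frac{(\tau+1)^2\delta^2}\lambda+\frac{4F(T)}{\bar c\lambda T}.
\]
Let $p=\max(\nu,\gamma)$ and $\lambda=2^{2p+3}/(\bar cT)$. Since $\psi(T)\le2^{2p}\psi(2T)$, the quotient $q=F/\psi$ satisfies $q(2T)\le C_{\nu,\gamma}+\frac12q(T)$. As $q(T)\to0$ for $T\to0^+$, iterating this inequality proves \eqref{eqn:F}.

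For $\delta>0$, Lemma \ref{lem:mono} gives $k_*<\infty$ almost surely and $\E[\|e_{k_*}\|^2]\le F(T)$ for all $T$. This proves \eqref{eqn:fixed-dp}.

For \eqref{eqn:fixed-k}, let $\hat x_k$ be the unstopped iterates for exact data with the same indices. Apply \eqref{eqn:F} with $\delta=0$ and $\tau=4/a$, which is allowed for every $c_0\in(0,2)$. Here $\kappa(s_k)=\min(k,k_*)$, and $\hat x_k$ is constant from $k_*$ on, because the residual vanishes there. Therefore
\[
\E[\|\hat x_k-x^\dag\|^2]\le C_{\nu,\gamma}\big(\rho^2s_k^{-2\nu}+R^2s_k^{-2\gamma}\big).
\]
Finally, Lemma \ref{lem:onestep} with $v=x_k^\delta-\hat x_k$ gives, by induction, the stability estimate $\E[\|x_k^\delta-\hat x_k\|^2]\le\delta^2s_k/a$ of \cite[Proposition 3.1]{XiaZhou}. The two bounds together give \eqref{eqn:fixed-k}.
\end{proof}

\appendix
\section{Auxiliary estimates}\label{app}

The first lemma is the form of optional stopping used above.

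\begin{lemma}\label{lem:stop}
Let $Z_k,p_k,q_k\ge0$ be $\F_k$-measurable with $\E_k[Z_{k+1}]+p_k\le Z_k+q_k$, and put $Z_\infty=0$. Let $\kappa\le\kappa'$ be stopping times with $\kappa<\infty$ almost surely, and let $\Gamma\in\F_\kappa$. Then
\[
\E\Big[\one_\Gamma\Big(Z_{\kappa'}+\sum_{\kappa\le k<\kappa'}p_k\Big)\Big]\le\E\Big[\one_\Gamma\Big(Z_\kappa+\sum_{\kappa\le k<\kappa'}q_k\Big)\Big].
\]
\end{lemma}
\begin{proof}
Each $Z_k,p_k,q_k$ is bounded, since $\F_k$ is finite. Fix $\ell<N$. For $\ell\le k<N$, multiply the hypothesis by the indicator of $\Gamma\cap\{\kappa=\ell\}\cap\{\kappa'>k\}\in\F_k$, take expectations, and sum over $k$. The sum telescopes to the claim for the event $\Gamma\cap\{\kappa=\ell\}$, with $\min(\kappa',N)$ in place of $\kappa'$. Let $N\to\infty$, using Fatou's lemma on the left and monotone convergence on the right. Then sum over $\ell$.
\end{proof}

The second lemma is the origin of the three regimes in \eqref{eqn:scales}.

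\begin{lemma}\label{lem:z}
Under Assumption \ref{ass:source}, $\|z(T_\delta)\|\le C_\nu\varepsilon_\delta$ and $U(T_\delta)\le C_\nu\delta T_\delta G_\delta^{1/2}$.
\end{lemma}
\begin{proof}
The first bound follows from $\sup_{\lambda\ge0}\lambda^\nu\exp(-aT\lambda/2)\le C_\nu T^{-\nu}$. For the second, let $s=\|A\|^{-2}$. For $0<\lambda\le1/s$, the substitution $p=t\lambda$ gives
\[
\int_0^\infty(t+s)^{2\nu}\lambda^{1+2\nu}\exp(-at\lambda)\,{\rm d}t\le\int_0^\infty(p+1)^{2\nu}\exp(-ap)\,{\rm d}p=C_\nu .
\]
By the spectral theorem, $\int_0^\infty(t+s)^{2\nu}\|Az(t)\|^2{\rm d}t\le C_\nu\rho^2$. The Cauchy--Schwarz inequality then yields
\[
U(T)^2\le C_\nu\rho^2\int_0^T(t+s)^{-2\nu}\,{\rm d}t .
\]
The last integral is at most $T^{1-2\nu}/(1-2\nu)$ if $\nu<\frac12$. It equals $\ln(1+T/s)$ if $\nu=\frac12$, and it is at most $s^{1-2\nu}/(2\nu-1)$ if $\nu>\frac12$. In every case, $U(T_\delta)^2\le C_\nu\rho^2T_\delta^{1-2\nu}G_\delta=C_\nu\delta^2T_\delta^2G_\delta$.
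\end{proof}

\begin{thebibliography}{99}
\bibitem{Burkholder} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94, 1988.

\bibitem{DuSun} K.~Du and X.-H. Sun. A doubly stochastic block Gauss--Seidel algorithm for solving linear equations. arXiv:1912.13291.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, Dordrecht, 1996.

\bibitem{JahnJin} T.~Jahn and B.~Jin. On the discrepancy principle for stochastic gradient descent. \emph{Inverse Problems}, 36(9):095009, 2020.

\bibitem{JPS} T.~Jahn, L.~Pillaud-Vivien, and A.~Schertzer. Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273, 2026.

\bibitem{JinLu} B.~Jin and X.~Lu. On the regularizing property of stochastic gradient descent. \emph{Inverse Problems}, 35(1):015004, 2019.

\bibitem{JZZ} B.~Jin, Z.~Zhou, and J.~Zou. On the saturation phenomenon of stochastic gradient descent for linear inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 9(4):1553--1588, 2021.

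\bibitem{QJin} Q.~Jin. On convergence rates of stochastic mirror descent method under the discrepancy principle. arXiv:2611.38552, 2026.

\bibitem{JinLiu} Q.~Jin and D.~Liu. Randomized block coordinate descent method for linear ill-posed problems. \emph{Inverse Problems}, 41(3):035012, 2025. Numbering as in arXiv:2405.13340.

\bibitem{Levy} K.~Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{RNH} S.~Rabanser, L.~Neumann, and M.~Haltmeier. Analysis of the block coordinate descent method for linear ill-posed problems. \emph{SIAM J. Imaging Sci.}, 12(4):1808--1832, 2019.

\bibitem{RHRL} M.~Razaviyayn, M.~Hong, N.~Reyhanian, and Z.-Q. Luo. A linearly convergent doubly stochastic Gauss--Seidel algorithm for solving linear equations and a certain class of over-parameterized optimization problems. arXiv:1810.05251.

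\bibitem{XiaZhou} Y.~Xia and Z.~Zhou. On the convergence of doubly stochastic block gradient descent method for linear inverse problems. arXiv:2610.15399, 2026.
\end{thebibliography}
\end{document}
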